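# Finiteness of the Critical Set of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an infinitely wide random neural network on $\mathbb S^d$, $d\ge2$, has finitely many critical points almost surely, rather than in mean. For kernels $\kappa$ that miss being $C^2$ by a logarithmic factor, the mean is always infinite. We prove that the number itself is almost surely finite if and only if
$$\int_0^{1/2}\frac{dh}{h\,\kappa''(1-h)^{d/2}}=\infty .$$
Otherwise the critical set is finite with positive probability and uncountable with positive probability. For the activation $\max(0,x)^{3/2}$, the first case occurs on $\mathbb S^2$ and the second in every higher dimension. On $\mathbb S^2$ we also find the exact tail: at depth $L$, the probability of more than $n$ critical points is asymptotic to $\sqrt3\,(1+\kappa'(1)+\dots+\kappa'(1)^{L-1})/\log n$.

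**Keywords:** Isotropic Gaussian random field, critical points, deep neural networks, local time, integral test.

**MSC codes:** 60G60, 60G15, 60G44, 68T07.

## 1 Introduction

A wide neural network with random weights is close to a Gaussian field [18, 7, 14]. For inputs on the sphere this field is isotropic, and its kernel at depth $L$ is the $L$-th iterate of a function $\kappa$ determined by the activation. This description has been used to study the angular spectrum [10], the level sets [11] and the fluctuations of functionals [9] of deep networks.

Di Lillo [8] computed the expected number of critical points when the Covariance Regularity Index (CRI) exceeds 2. The mean is bounded in $L$, of order $L^{d/2}$, or of order $\kappa'(1)^{Ld/2}$, according as $\kappa'(1)<1$, $\kappa'(1)=1$ or $\kappa'(1)>1$. For ReLU, whose CRI is $3/2$, the same paper gives numerical evidence of infinitely many critical points. This suggests that the critical set becomes infinite exactly when the Kac–Rice formula diverges, that is, when $\kappa''(1)=\infty$. We ask whether this is so.

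It is not, and the true boundary depends on the input dimension. Our first result locates it by an integral test (Theorem 3.4 and Table 1). Our second result concerns the critical case on $\mathbb S^2$, where the number of critical points is finite but even its logarithm has infinite mean. We compute its tail exactly, and the three depth regimes of [8] reappear in the constant (Theorem 3.5).

*Table 1. The critical set at any fixed depth.*

| Kernel | Mean count | Critical set | Example activation |
|---|---|---|---|
| CRI $>2$, see [8] | finite | finite a.s. | Gaussian |
| borderline, divergent integral | infinite | finite a.s. | $x_+^{3/2}$, $d=2$ |
| borderline, convergent integral | infinite | uncountable with probability in $(0,1)$ | $x_+^{3/2}$, $d\ge3$ |

The most general earlier finiteness criterion that we know in dimension $d\ge 2$ is due to Armentano, Azaïs and León [3]. It requires $C^2$ paths and, for Gaussian fields, gives a finite mean. They observe that a degenerate zero makes an approximate local time large, and our Lemma 4.4 is a quantitative form of that idea.

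In dimension one, Klein [15] gave an integral condition that is sufficient for infinite level sets. Our uncountability statement is of this kind and uses the standard second moment method [12]. Finite level sets of infinite mean size are known for the Takagi function [5, 16]; see also [2]. Polarity of points in the critical dimension [13] is a different problem, since our zero set is never empty.

The main work is to prove finiteness. We reveal the field scale by scale and follow a martingale $Z_t$ approximating the local time of the gradient at zero. The determinant of the Hessian is essentially a martingale too, so its absolute value gains mass only near singular matrices. We show that each such gain produces quadratic variation for $Z$. When the integral diverges, this forces $Z$ to decay too fast for critical points to accumulate. The change of measure is modelled on size-biasing for branching processes [17], and the tail is an analogue of Kolmogorov's survival estimate.

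Section 2 fixes the setting, Section 3 states the results and Section 4 proves them. Appendix A computes the angular spectrum and Appendix B the moments of $Z_t$.

## 2 Background and notation

**2.1 Spherical random fields.** Throughout, $d\ge2$. Let $(Y_{\ell m})$ be an orthonormal basis of real spherical harmonics, with eigenvalues $E_\ell=\ell(\ell+d-1)$. We use the standard bound
$$\sum_m|\nabla^jY_{\ell m}(x)|^2\le C(j)\,\ell^{d-1+2j},\qquad \ell\ge1. \tag{2.1}$$
A centred isotropic Gaussian field has independent coefficients in this basis. Their variances $C_\ell$ form its angular power spectrum.

If the field is smooth with covariance $k(\langle x,y\rangle)$, its gradient at a point has covariance $k'(1)I$ and is independent of the Hessian $H$ at that point. Moreover [6, Lemma 4.1],
$$\mathbb E[H_{ij}H_{pq}]=k''(1)(\delta_{ij}\delta_{pq}+\delta_{ip}\delta_{jq}+\delta_{iq}\delta_{jp})+k'(1)\delta_{ij}\delta_{pq}. \tag{2.2}$$
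For a unit-variance field of pure degree $\ell$, $k'(1)=E_\ell/d$ and $k''(1)=E_\ell(E_\ell-d)/(d(d+2))$.

**2.2 Random neural networks.** Let $\sigma$ be an activation and $\Lambda_b\in[0,1)$ the bias variance. With the normalization of [8], the infinite-width network $T_L$ of depth $L\ge1$ is the centred Gaussian field with covariance $\kappa_L(\langle x,y\rangle)$. Here $\kappa_L$ is the $L$-th iterate of
$$\kappa(u)=\sum_{q\ge0}b_qu^q=\Lambda_b+\frac{1-\Lambda_b}{\mathbb E[\sigma(g)^2]}\sum_{q\ge0}\frac{J_q^2}{q!}u^q,$$
where $g\sim\mathcal N(0,1)$ and $J_q=\mathbb E[\sigma(g)\mathrm{He}_q(g)]$ are the Hermite coefficients. In particular, $(b_q)$ is a probability distribution.

**2.3 Gaussian inequalities.** Besides Dudley's entropy bound and the Borell–TIS inequality [1], we use two facts.

- **(G1)** If $X,Y$ are independent and centred, then $\mathbb E\|X\|\le\mathbb E\|X+Y\|$ for every seminorm, by Jensen's inequality. Hence conditioning a centred Gaussian field on the vanishing of finitely many linear functionals does not increase an expected seminorm.
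- **(G2)** For a centred Gaussian measure and closed symmetric convex sets $A,B$, one has $\mathbb P(A\cap B)\ge\mathbb P(A)\mathbb P(B)$ [19]. Equivalently, $\mathbb P(A^c\cap B)\le \mathbb P(A^c)\mathbb P(B)$.

## 3 Main results

A non-integer CRI equal to $\beta$ corresponds to a singular term $h^\beta$ in $\kappa(1-h)$. We consider kernels lying between $\beta<2$ and $\beta>2$.

**Definition 3.1.** Let $v:[0,\infty)\to(0,\infty)$ be $C^1$, with $tv'(t)/v(t)\to a-1$ for some $a>0$. The activation is *borderline with profile $v$* if $b_q\asymp q^{-3}v(\log q)$ for large $q$. We put $V(t)=1+\int_0^tv$.

**Remark 3.2.** Every profile occurs, because the Hermite coefficients can be prescribed. By regular variation, $tv(t)\sim aV(t)$, $V(t)=t^{a+o(1)}$ and $V(2t)/V(t)\to2^a$. Summing the series gives $\kappa''(1-h)\asymp V(\log(1/h))$ as $h\to0$.

The following fact is proved in Appendix A.

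**Proposition 3.3.** *If $\sigma$ is borderline with profile $v$, then for each $L$ the spectrum of $T_L$ satisfies*
$$C_\ell\asymp\ell^{-d-4}v(\log\ell),\qquad\ell\ge1. \tag{3.1}$$

Such a field is almost surely $C^1$, but it has no mean-square Hessian. Let $\mathcal C(T_L)$ be the number of zeros of $\nabla T_L$.

**Theorem 3.4.** *Let $\sigma$ be borderline, $d\ge2$ and $L\ge1$. Then $\mathbb E[\mathcal C(T_L)]=\infty$. Put*
$$I=\int_0^{1/2}\frac{dh}{h\,\kappa''(1-h)^{d/2}}.$$

1. *If $I=\infty$, then $\mathcal C(T_L)<\infty$ almost surely.*
2. *If $I<\infty$, then the critical set is uncountable with positive probability, and finite with positive probability.*

The second result concerns $d=2$ and $v\equiv1$, where $I$ only just diverges.

**Theorem 3.5.** *Let $d=2$, let $\sigma$ be borderline with profile $v\equiv1$, and suppose that $\kappa''(1-h)\sim\varrho\,\kappa'(1)\log(1/h)$ as $h\to0$. Then, for every $L\ge1$,*
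$$\lim_{n\to\infty}(\log n)\,\mathbb P\big(\mathcal C(T_L)>n\big)=8\sqrt3\,\varrho\sum_{j=0}^{L-1}\kappa'(1)^j .$$

**Corollary 3.6.** *Let $\sigma(x)=\max(0,x)^{3/2}$. At every depth, case 1 of Theorem 3.4 holds for $d=2$ and case 2 holds for $d\ge3$. For $d=2$,*
$$\mathbb P\big(\mathcal C(T_L)>n\big)\sim\frac{\sqrt3}{\log n}\sum_{j=0}^{L-1}\Big(\frac98(1-\Lambda_b)\Big)^j.$$

*Proof.* The identity $x\sigma'=\frac32\sigma$ and Gaussian integration by parts give $J_{q+2}=(\frac32-q)J_q$. Also $J_0,J_1>0$. Thus, for $q\ge1$,
$$\frac{b_{q+2}}{b_q}=\frac{(q-3/2)^2}{(q+1)(q+2)}=1-\frac6q+O(q^{-2}),$$
so $b_q\asymp q^{-3}$. The same recursion says that $(1-u^2)\kappa'''=\kappa'/4$, whence $\varrho=1/8$. Finally, $\kappa'(1)=(1-\Lambda_b)\mathbb E[\sigma'(g)^2]/\mathbb E[\sigma(g)^2]=\frac98(1-\Lambda_b)$. ∎

**Remark 3.7.** The tail constant is bounded, linear or exponential in $L$ according as $\Lambda_b>1/9$, $\Lambda_b=1/9$ or $\Lambda_b<1/9$.

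The proof of Theorem 3.4 uses only (3.1), with $\int_0^\infty V^{-d/2}$ in place of $I$. It therefore also covers spherical Whittle–Matérn fields of smoothness 2, for which $C_\ell=(1+E_\ell)^{-2-d/2}$.

## 4 Proofs

After setting up the decomposition into scales, we derive Theorem 3.4 from three lemmas in Section 4.3. These are proved in Section 4.4, and Theorem 3.5 in Section 4.5.

### 4.1 Notations

Constants $c,C$ may depend on $d$, $v$ and the spectrum (3.1). Let $B_{\ell m}$ be independent Brownian motions and $\xi$ an independent standard Gaussian vector in $\mathbb R^{d+1}$. With $\chi(y)=(1+y^3)^{-2}$, define for $0\le t\le\infty$
$$F_t(x)=\sqrt K\langle\xi,x\rangle+\sum_{\ell\ge1}\sum_m\sqrt{C_\ell}\,B_{\ell m}\big(\chi(\ell e^{-t})\big)Y_{\ell m}(x).$$
The parameter $K\ge0$ is zero unless stated otherwise. In that case $F=F_\infty$ has the law of $T_L$ minus its spatial mean. We write $\mathcal C=\mathcal C(F)$ and use the following notation.

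- $(\mathcal F_t)$ is the filtration of $(F_t)$, and $c_\ell(t)=C_\ell\chi(\ell e^{-t})$.
- $\rho_t^2I$ is the covariance of $\nabla(F-F_t)(x)$. Its density is $p_t=\rho_t^{-d}\varphi(\cdot/\rho_t)$, where $\varphi$ is the standard Gaussian density.
- $H_t=\nabla^2F_t$. The rescaled gradient and Hessian are $f_t=\nabla F_t/\rho_t$ and $A_t=e^{-t}H_t/\rho_t$.
- The rescaled remainders are
$$\Gamma_t(x)=\frac{e^{-2t}}{\rho_t}\sup_{B(x,4e^{-t})}|\nabla^3F_t|,\qquad\Gamma'_t(x)=\frac1{\rho_t}\sup_{B(x,e^{-t})}|\nabla(F-F_t)|.$$

Set
$$\mu_t(dx)=p_t(\nabla F_t(x))\,dx,\qquad Z_t=\mu_t(\mathbb S^d).$$
Since $p_t(\nabla F_t(x))$ is the conditional density of $\nabla F(x)$ at $0$ given $\mathcal F_t$, the process $Z$ is a continuous positive martingale. Its mean is
$$\bar z=|\mathbb S^d|\,\big(2\pi(K+\kappa_L'(1))\big)^{-d/2}.$$

Let $\mathbb Q$ be the measure of total mass $\bar z$ on $\mathbb S^d\times\Omega$ under which $x$ is uniform and the process is conditioned on $\nabla F(x)=0$. For $\mathcal F_t$-measurable $Y(x)\ge0$,
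$$\mathbb Q[Y]=\mathbb E\int Y\,d\mu_t. \tag{4.1}$$
Conditional expectations under $\mathbb Q$ are always taken with $x$ fixed.

### 4.2 Estimates satisfied by $F_t$

**Lemma 4.1.** *Statements (a)–(c) hold uniformly for $K\le V(t)$, and (d) holds for fixed $K$.*

*(a) $\rho_t^2\asymp e^{-2t}v(t)$.*

*(b) Under both $\mathbb P$ and $\mathbb Q/\bar z$, the process $H_t(x)$ is centred Gaussian, with the same law, and its increments after time $s$ are independent of $\mathcal F_s$. Its covariance per unit time is (2.2) with $k''(1),k'(1)$ replaced by $\alpha(t)\asymp v(t)$ and $\beta(t)\le Ce^{-2t}v(t)$.*

*(c) $\Gamma_t(x)$ and $\Gamma'_t(x)$ have uniform Gaussian tails, and $\mathbb Q[|f_t|+\Gamma_t]\le C\bar z$.*

*(d) For small $r$, outside an event of probability $Ce^{-c\log^2r}$,*
$$\sup_{\operatorname{dist}(x,y)\le r}|\nabla F(x)-\nabla F(y)|\le r\log(1/r)\sqrt{V(\log(1/r))}.$$

*Proof.* Since $v'/v\to0$, we have $v(t')/v(t)\le C_\epsilon e^{\epsilon|t-t'|}$ for every $\epsilon>0$. Statements (a) and (b) follow by summing the formulas of Section 2.1 over $\ell$. The gradient and Hessian processes at $x$ are independent, so the conditioning does not affect the latter.

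By (2.1), $\mathbb E|\nabla^jF_t|^2\le Ce^{2(j-2)t}v(t)$ for $j=3,4$. At distance $r$, the mean-square increment of $\nabla F$ is at most
$$C\sum_\ell\ell^{-3}v(\log\ell)\min(1,\ell r)^2\le Cr^2V(\log(\pi/r)).$$
Inserting the factor $1-\chi(\ell e^{-t})$ and using $\min(1,\ell r)^2\le\ell r$ bounds that of $\nabla(F-F_t)$ by $C\rho_t^2re^t$. The Dudley and Borell–TIS inequalities now give (d) and the tails in (c). The bound under $\mathbb Q$ follows from (G1), because $f_t(x)=-\nabla(F-F_t)(x)/\rho_t$ under $\mathbb Q$. ∎

Near $x$ we use the coordinates $y\mapsto\exp_x(e^{-t}y)$, $|y|\le4$, and identify tangent spaces by radial parallel transport. In these coordinates $f_t$ becomes
$$f(y)=f_t(x)+A_t(x)y+R(y),\qquad|R(y)|\le\Gamma_t(x)|y|^2, \tag{4.2}$$
with $|DR(y)|\le C\Gamma_t|y|+Ce^{-2t}(|f_t|+|A_t|+\Gamma_t)$. The rescaled metric is $I+O(e^{-2t})$, and
$$d\mu_t\asymp v(t)^{-d/2}\varphi(f(y))\,dy. \tag{4.3}$$

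**Lemma 4.2.** *(a) Let $\psi$ be smooth and supported in the unit ball. Let $\psi_i$ be copies of $\psi$, with disjoint supports, in the above coordinates around points $x_i$. For every distribution $\mathcal G$ that vanishes on constants,*
$$\sum_{\ell,m}c_\ell'(t)\,\mathcal G(Y_{\ell m})^2\ge c_\psi\, e^{-4t}v(t)\sum_i\mathcal G(\psi_i)^2.$$

*(b) Let $0\le u\le t$, let the points $x_i$ be $\pi e^{-u}$-separated, and let $\mathbf n_i$ be independent standard Gaussian tangent vectors. Then the vector with components*
$$G_i^u=\nabla(F_t-F_u)(x_i)+\rho_t\mathbf n_i$$
*has covariance at least $c\rho_u^2I$.*

*Proof.* (a) By (3.1), $c_\ell'(t)\ge ce^{-(d+4)t}v(t)(1+\ell e^{-t})^{-d-11}$. For smooth $\Psi$, Cauchy–Schwarz therefore gives
$$\mathcal G(\Psi)^2\le\frac{Ce^{(d+4)t}}{v(t)}\big\|(1-e^{-2t}\Delta)^{d+3}\Psi\big\|_2^2\sum_{\ell,m}c_\ell'(t)\,\mathcal G(Y_{\ell m})^2.$$
Take $\Psi=\sum_i\mathcal G(\psi_i)\psi_i$. The supports are disjoint, so the squared norm is at most $C_\psi e^{-dt}\sum_i\mathcal G(\psi_i)^2$.

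(b) If $t\le u+1$, the terms $\rho_t\mathbf n_i$ suffice. Otherwise apply (a) to $\mathcal G(\Psi)=\sum_i\xi_i\cdot\nabla\Psi(x_i)$, with $\nabla\psi(0)\ne0$ aligned with $\xi_i$ in the $i$-th copy, and integrate over the times in $[u,u+1]$. ∎

With $G_i=\nabla F_t(x_i)+\rho_t\mathbf n_i$, we also have
$$\mathbb E\prod_{i=1}^kp_t(\nabla F_t(x_i))=\text{density of }(G_1,\dots,G_k)\text{ at }0. \tag{4.4}$$

### 4.3 Proof of Theorem 3.4

Put $\omega(t)=tV(t)^{-d/2}$, so that $I=\infty$ if and only if $\int^\infty\omega(t)\,dt/t=\infty$. Let $\bar\omega=1$ if $\inf_{t\ge1}\omega>0$, and $\bar\omega=\omega$ otherwise. Then $\bar\omega\le C\omega$ on $[1,\infty)$, and $t\bar\omega'/\bar\omega\to\min(0,1-ad/2)$.

Fix $0<\zeta\le\frac18\min(1,ad)$ and put $\gamma=ad/2-\zeta$. A *barrier* is a positive solution on $[s_0,\infty)$ of
$$t\lambda'(t)=\gamma\,\lambda(t)\frac{z(t)}{1+z(t)},\qquad z=\varepsilon\bar\omega\lambda. \tag{4.5}$$

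**Lemma 4.3.** *There are $\varepsilon,s_*,C>0$, depending on $\zeta$, such that for all $s_0\ge s_*$, all $K\le V(s_0)$, all barriers and all $\mathcal E\in\mathcal F_{s_0}$,*
$$\mathbb P\big(\mathcal E,\ \lambda(t)Z_t\ge1\text{ for some }t\ge s_0\big)\le C\lambda(s_0)\Big(\sqrt{\bar z\,\mathbb E[Z_{s_0};\mathcal E]}+\frac{\bar z}{s_0}\Big).$$

**Lemma 4.4.** *Fix $K$. For each large integer $k$, outside an event of probability $C/k$, the following holds: if $Z_t\le t^{1/4-ad/2}$ for all $t\ge k$, then $\mathcal C\le k^{ad/2+\zeta}\sup_{t\ge k}Z_t$.*

**Lemma 4.5.** *For every $\delta>0$ and all large $t$ there is a random variable $Z_t^*\in[0,Z_t]$ with $\mathbb E[Z_t-Z_t^*]\le\delta$ and $\mathcal C\ge c_\delta V(t)^{d/2}Z_t^*$.*

*Infinite mean.* Apply Lemma 4.5 with $\delta=\bar z/2$ and let $t\to\infty$.

*Growth of barriers.* By (4.5),
$$\frac{tz'}z=\frac{\gamma z}{1+z}+\frac{t\bar\omega'}{\bar\omega},$$
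and $\gamma+\min(0,1-ad/2)>0$. After enlarging $s_*$, there is thus a level $z_*$ such that $z\to\infty$ once $z\ge z_*$. In that case $\lambda(t)=t^{\gamma+o(1)}$, so $1/\lambda(t)\le t^{1/4-ad/2}$ eventually. Letting $k\to\infty$ in Lemma 4.4, we obtain:
$$\text{if }z(t)\ge z_*\text{ for some }t,\text{ then }\mathcal C<\infty\text{ a.s. on }\{\lambda Z<1\text{ on }[s_0,\infty)\}. \tag{4.6}$$

*The case $I=\infty$.* Every barrier reaches $z_*$. Otherwise
$$-t(1/\lambda)'=\frac{\gamma\varepsilon\bar\omega}{1+z}\ge c\bar\omega,$$
and $1/\lambda$ would become negative. Lemma 4.3 with $\mathcal E=\Omega$ and (4.6) give $\mathbb P(\mathcal C=\infty)\le C\lambda(s_0)$. Since $\lambda(s_0)>0$ is arbitrary, this probability is zero.

*The case $I<\infty$: finiteness.* Here $\bar\omega=\omega$. Take $K=V(s_0)$, so that $\bar z\le C\omega(s_0)/s_0$, and start the barrier at $z(s_0)=z_*$. Lemma 4.3 and (4.6) give $\mathbb P(\mathcal C=\infty)\le C/s_0$, which is less than 1 for large $s_0$. Changing $K$ only changes the positive variance of the $d+1$ coefficients of degree one, so it produces an equivalent law. Hence $\mathbb P(\mathcal C<\infty)>0$ for $K=0$ as well.

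*The case $I<\infty$: uncountability.* Let $t$ be large. Let $x_2$ lie at distance $r$ from $x_1$ in the direction $e$, and put $u=\min(t,\log(\pi/r))$. By Taylor's formula,
$$\nabla F_u(x_2)=\nabla F_u(x_1)+rH_u(x_1)e+O_{L^2}\big(r\sqrt{v(u)}\big).$$
For $u\ge1$, the vector $H_u(x_1)e$ has covariance at least $cV(u)I$, and it is independent of $\nabla F_u(x_1)$. Since $v=o(V)$, for large $u$ we get
$$\operatorname{Cov}(G_2\mid G_1)\succeq c\,\big(\rho_t^2+r^2V(u)\big)I.$$
For bounded $u$ the same bound follows from Lemma 4.2(b). Integrating (4.4), we obtain for fixed $w\ge0$
$$\mathbb E\,(\mu_t\otimes\mu_t)\{\operatorname{dist}<\pi e^{-w}\}\le C\int_w^\infty V^{-d/2}+CV(t)^{-d/2}\log t. \tag{4.7}$$

By martingale convergence, $\mu_t$ almost surely has a weak limit $\mu$. Taking $w=0$ shows that $Z$ is bounded in $L^2$, so $\mu\ne0$ with positive probability. Fatou's lemma in (4.7), followed by $w\to\infty$, shows that $\mu$ has no atoms.

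By Lemma 4.1(c) and a union bound, almost surely $\nabla F_t\to\nabla F$ uniformly along the integers. Since $\rho_t\to0$, the measure $\mu$ is carried by the critical set. That set is therefore uncountable when $\mu\ne0$. ∎

### 4.4 Technical lemmas

We first show that nearly singular Hessians make $Z$ fluctuate. For $M\ge1$, let $\mathcal S_t^M$ be the set of points $x$ satisfying the following conditions.

- **(S1)** One eigenvalue of $A_t(x)$, with unit eigenvector $e$, has modulus in $[1/M,M]$. The others have moduli in $[\sqrt t/M,M\sqrt t]$.
- **(S2)** $|f_t(x)|+\Gamma_t(x)\le M$ and $|1-\langle f_t(x),e\rangle^2|\ge1/M$.

**Lemma 4.6.** *For $t\ge t(M)$,*
$$\frac{d\langle Z\rangle_t}{dt}\ge c_M\frac{\omega(t)}{\sqrt t}\,\mu_t(\mathcal S_t^M).$$

*Proof.* By Itô's formula and stochastic Fubini, the left side equals $\sum_{\ell,m}c_\ell'(t)\mathcal G(Y_{\ell m})^2$, where
$$\mathcal G(\Psi)=\int(\nabla p_t)(\nabla F_t)\cdot\nabla\Psi\,dx.$$

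Fix $x\in\mathcal S_t^M$. Use (4.2) with $e$ as first axis, and write $y=(y_1,y')$. Let $A'$ be the restriction of $A_t(x)$ to $e^\perp$, and let $g(y_1)$ be the first component of $f(y_1,0)$. By (S1) and (S2), for a small $r=r(M)$ the function $(1-g^2)g'$ has constant sign and modulus at least $c_M$ on $[-r,r]$. Choose a smooth $\psi\ge0$ supported in $\{|y|\le r\}$ with $\psi(0)=1$.

Substitute $w=A'y'$. On the support of $\psi$,
$$f(y)=f(y_1,0)+(0,w)+O_M(|w|/\sqrt t),\qquad|f(y)|\ge|w|-C_M.$$
In the integral over $w$, the transverse components cancel by symmetry. With $\phi$ the one-dimensional Gaussian density, this gives
$$\begin{aligned}|\det A'|\int\varphi(f)\,f\cdot\nabla\psi\,dy&=\int\phi(g)\,g\,\partial_1\psi(y_1,0)\,dy_1+O_M(t^{-1/2})\\&=-\int\phi(g)(1-g^2)g'\,\psi(y_1,0)\,dy_1+O_M(t^{-1/2}).\end{aligned}$$
For large $t$ the right side has modulus at least $c_M$. Put
$$m_t=v(t)^{-d/2}t^{-(d-1)/2}\asymp\omega(t)/\sqrt t.$$
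Undoing the scaling, the copy $\psi_x$ of $\psi$ at $x$ satisfies
$$|\mathcal G(\psi_x)|\ge c_M\rho_t^{-d-1}e^{-(d-1)t}t^{-(d-1)/2}\ge c_Me^{2t}v(t)^{-1/2}m_t.$$
The same substitution in (4.3) gives $\mu_t(B(x,3e^{-t}))\le C_Mm_t$.

Take a maximal $3e^{-t}$-separated subset of $\mathcal S_t^M$, with $n$ points. Then $\mu_t(\mathcal S_t^M)\le C_Mnm_t$, while Lemma 4.2(a) gives $d\langle Z\rangle_t/dt\ge c_Mnm_t^2$. ∎

For a stopping time $\tau$, define
$$u(s)=\mathbb Q(\tau>s)=\mathbb E[Z_s;\tau>s],\qquad q(s)=\mathbb E\big[\langle Z\rangle_{\tau\wedge2s}-\langle Z\rangle_{\tau\wedge s}\big],$$
$$g(s)=\frac{\mathbb Q[|\det H_s|;\tau>s]}{V(s)^{d/2}},\qquad m(s)=\frac{\mathbb Q[|H_s|^d;\tau>s]}{V(s)^{d/2}}.$$

**Lemma 4.7.** *For every $\delta>0$, all $s\ge s(\delta)$, all $K\le V(s)$ and all $\tau$,*
$$\frac{\mathbb Q[|\det H_{2s}|;\tau>2s]}{V(s)^{d/2}}\le g(s)+\delta\big(u(s)+m(s)\big)+C_\delta\frac{q(s)}{\omega(s)}+\bar ze^{-\sqrt s}.$$

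*Proof.* Work under $\mathbb Q$. For $t\in[s,2s]$ put $X_t=H_t(x)/\sqrt{V(s)}$ and $D_t=\det X_t$, and abbreviate $Y=u(s)+m(s)$. On symmetric matrices, the covariance of $X$ per unit time is comparable to $s^{-1}I$. We choose parameters $\eta$, $M_0$, $M$ in this order, and then take $s$ large.

*Step 1: Itô's formula.* The symmetric tensor in (2.2) equals $\mathbb E[n_in_jn_pn_q]$ for a standard Gaussian vector $n$. Its generator is thus an average of second derivatives in the rank-one directions $nn^\top$, along which the determinant is affine. So the drift of $D$ comes only from $\beta(t)$ and is exponentially small. Also $d\langle D\rangle_t\le Cs^{-1}|\operatorname{cof}X_t|^2dt$, where cof denotes the cofactor matrix.

Let $s'=(1+\eta)s$. By independence of the increments,
$$\mathbb Q[|D_{s'}|;\tau>s']\le g(s)+C\sqrt\eta\,Y.$$
Put $b=s^{-1/2}$. Let $h$ be the convex $C^1$ function with $h(y)=-y$ for $y\le b$ and $h''=(2/b)\mathbf 1_{[b,2b]}$. Then $|y|-3b\le h(y)\le|y|$. Apply Itô's formula to $h(D)$ between $s'$ and $2s\wedge\tau$, on $\{\tau>s'\}$. With $\mathcal N_t=\{b\le D_t\le2b\}$, this yields
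$$\mathbb Q[|D_{2s}|;\tau>2s]\le g(s)+C(\sqrt\eta+b)Y+Cb\int_{s'}^{2s}\mathbb Q\big[|\operatorname{cof}X_t|^2;\mathcal N_t,\ \tau>t\big]dt. \tag{4.8}$$
We split the last term according to whether (S1) and (S2) hold.

*Step 2: the eigenvalues.* For $t\ge s'$, the conditional density of $X_t$ given $\mathcal F_s$ is at most $C_\eta e^{-c|X-X_s|^2}$. On each coordinate line the determinant is a polynomial of degree at most two, so
$$\int|\partial_{ij}\det X|\,\mathbf 1_{\{b\le\det X\le2b\}}\,dX_{ij}\le2b.$$
Summing over unit cubes gives, for $0\le j\le d$,
$$\mathbb Q\big[|\operatorname{cof}X_t|(1+|X_t|)^j;\mathcal N_t\,\big|\,\mathcal F_s\big]\le C_\eta b\,(1+|X_s|)^j. \tag{4.9}$$

If $|X_t|>M_0$ or $|\operatorname{cof}X_t|<1/M_0$, then $|\operatorname{cof}X_t|\le C(1+|X_t|)^d/M_0$. Enlarge $\{\tau>t\}$ to $\{\tau>s\}$ and use (4.9) and $b^2s=1$. These matrices then contribute at most $C_\eta Y/M_0$ to (4.8).

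On the rest of $\mathcal N_t$, one eigenvalue of $X_t$ has modulus comparable to $b$ and the others have moduli comparable to 1, with constants depending on $M_0$. Since $A_t$ is $X_t$ times a scalar comparable to $\sqrt s$, condition (S1) holds for $M\ge M(M_0)$.

*Step 3: the remaining local data.* Given $\mathcal F_s$ and $X_t$, the vector $f_t(x)$ is Gaussian with mean $(\rho_t/\rho_s)f_s(x)$ and covariance $(1-\rho_t^2/\rho_s^2)I$. Here $\rho_t/\rho_s\le Ce^{-\eta s}$.

Let $\|\cdot\|$ be the seminorm for which $\Gamma_t(x)=\|F_t\|$. Then $\|F_s\|\le Ce^{-\eta s}\Gamma_s(x)$. Under $\mathbb P$, Gaussian regression gives a decomposition into independent terms,
$$F_t-F_s=U+k_1\cdot\frac{\nabla(F-F_s)(x)}{\rho_s}+k_2\cdot(X_t-X_s),$$
with deterministic functions $k_1,k_2$. By (G1), $\mathbb E\|U\|\le C$ and $\|k_2\|\le C_\eta$. By (2.1),
$$|\nabla^3k_1|\le C\rho_s^{-1}\sum_\ell c_\ell(t)\ell^{d+3}\le CV(t)/\rho_s,$$
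so $\|k_1\|\le Cse^{-\eta s}$.

Under $\mathbb Q$ the vector multiplying $k_1$ is $-f_s(x)$, while $U$ keeps its law and remains independent of $\mathcal F_s$ and $X_t$. The eigenvector $e$ is determined, up to sign, by $X_t$. Markov's inequality and the bounded conditional density of $\langle f_t,e\rangle$ therefore give
$$\mathbb Q\big(\text{(S2) fails}\,\big|\,\mathcal F_s,X_t\big)\le\frac{C_\eta}M(1+|X_t-X_s|)+Cse^{-\eta s}(|f_s|+\Gamma_s).$$
By (4.9) and Lemma 4.1(c), this case contributes at most $C_{\eta,M_0}Y/M+\bar ze^{-\sqrt s}$ to (4.8).

*Step 4: conclusion.* In the remaining case $x\in\mathcal S_t^M$ and $|X_t|\le M_0$. By (4.1) and Lemma 4.6, its contribution is at most
$$C_{M_0}\,b\ \mathbb E\int_s^{2s}\mathbf 1_{\{\tau>t\}}\,\mu_t(\mathcal S_t^M)\,dt\le C_{M_0,M}\frac{q(s)}{\omega(s)}.$$
Choose $\eta$ small, then $M_0$ large, then $M$ large. ∎

**Proof of Lemma 4.3.** On $\mathcal E$, let $\tau$ be the first $t\ge s_0$ with $\lambda(t)Z_t\ge1$. Off $\mathcal E$, let $\tau=s_0$. Fix $\gamma<\gamma_0<\gamma_1<\gamma_2<ad/2$ and put $\theta=2^{-\gamma_2}$. We claim that, for large $s\ge s_0$,
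$$\begin{aligned}g(2s)&\le\theta g(s)+\delta\big(u(s)+m(s)\big)+C_\delta\, q(s)/\omega(s)+\bar ze^{-\sqrt s},\\u(2s)&\le\theta u(s)+Cg(2s),\\m(2s)&\le\theta m(s)+Cu(s),\end{aligned}$$
with $C$ independent of $\delta$.

Indeed, $(V(s)/V(2s))^{d/2}\to2^{-ad/2}<\theta$. The first line then follows from Lemma 4.7, and the third from independence of the increments. For the second, write $X_{2s}-X_s$ as $cnI$ plus an independent matrix, with $n$ a standard Gaussian variable. Given the rest, $D_{2s}$ is a polynomial in $n$ with leading coefficient $c^d$. Hence $\mathbb Q(|D_{2s}|\le c'\mid\mathcal F_s)\le\theta$ for a small constant $c'$, and Markov's inequality handles $|D_{2s}|>c'$.

For $\delta=0$, the linear part of this system is triangular with diagonal $\theta$. Fix $\delta$ so small that its spectral radius is below $2^{-\gamma_1}$. With $s_n=2^ns_0$, iteration gives
$$u(s_n)\le C2^{-\gamma_1n}\iota+C\sum_{j<n}2^{-\gamma_1(n-j)}\frac{q(s_j)}{\omega(s_j)},\qquad\iota=\sqrt{\bar z\,\mathbb Q(\mathcal E)}+\frac{\bar z}{s_0}. \tag{4.10}$$
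Here the initial values were bounded by Cauchy–Schwarz, using $K\le V(s_0)$.

Put $\lambda^\circ=t\lambda'$. From (4.5), $\lambda^\circ\le\gamma\lambda$ and $\lambda^\circ\le C\varepsilon\omega\lambda^2$. Moreover, for $s_*$ large,
$$t(\log\lambda^\circ)'=\gamma\frac{z(2+z)}{(1+z)^2}+\frac1{1+z}\frac{t\bar\omega'}{\bar\omega}\le\gamma_0.$$
Thus $\lambda(s_{n+1})-\lambda(s_n)\le C2^{\gamma_0(n-j)}\lambda^\circ(s_j)$ for $j\le n$. Combining this with (4.10),
$$\sum_{n<N}\big(\lambda(s_{n+1})-\lambda(s_n)\big)u(s_n)\le C\lambda(s_0)\iota+C\varepsilon\sum_{n<N}\lambda(s_n)^2q(s_n), \tag{4.11}$$
where $C$ does not depend on $\varepsilon$.

Apply Itô's formula to $2y-y^2$ at $y=\lambda Z$, stopped at $\tau$, on the event $\{\tau>s_0\}$. Since $u$ is nonincreasing and $\lambda$ is increasing,
$$\begin{aligned}\mathbb P(s_0<\tau\le s_N)\le{}&2\lambda(s_0)u(s_0)+2\sum_{n<N}\big(\lambda(s_{n+1})-\lambda(s_n)\big)u(s_n)\\&-\sum_{n<N}\lambda(s_n)^2q(s_n).\end{aligned}$$
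For small $\varepsilon$, (4.11) bounds this by $C\lambda(s_0)\iota$, uniformly in $N$. Finally, $\mathbb P(\mathcal E,\tau=s_0)\le\lambda(s_0)\mathbb Q(\mathcal E)\le\lambda(s_0)\iota$. ∎

**Proof of Lemma 4.4.** Put $\delta=\zeta/(2d+2)$, and let $J$ be an integer to be chosen. Take a net of mesh $e^{-k}k^{-2}$ with at most $Ce^{dk}k^{2d}$ points. Call a net point $x$ a *candidate* if $|\nabla F(x)|\le\rho_{k+J}$. The expected number of candidates is at most $k^{C_0}$, with $C_0$ independent of $J$. By Lemma 4.1(d), except with probability $Ce^{-ck^2}$, every critical point has a candidate within distance $e^{-k}k^{-2}$.

Let $\mathcal T=\{k,\dots,k+J-1\}$, and consider the symmetric convex conditions
$$\sum_{t\in\mathcal T}\frac{|\nabla(F-F_t)(x)|^2}{\rho_t^2}\le J\delta\log k,\quad\max_{t\in\mathcal T}|A_t(x)|\le k^{1/2+\delta},\quad\max_{t\in\mathcal T}\Gamma_t(x)\le k^\delta. \tag{4.12}$$
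The normalized vectors in the sum have correlations $\rho_{t'}/\rho_t\le Ce^{-(t'-t)/2}$ for $t\le t'$. Their joint covariance is therefore bounded in operator norm independently of $J$, and the first condition fails with probability at most $C_Jk^{-cJ\delta}$. The other two fail with probability at most $C_Je^{-ck^{2\delta}}$.

Choose $J$ with $cJ\delta>C_0+2$. By (G2), there is an event $\Omega_k$ of probability at least $1-Ck^{-2}$ on which every critical point has a nearby candidate and every candidate satisfies (4.12).

On $\Omega_k$, all candidates satisfy $|f_t|\le k^\delta$ for all $t\in\mathcal T$. Each candidate $x$ also has a time $t=t(x)\in\mathcal T$ with $|f_t(x)|\le1+\sqrt{\delta\log k}$. At that time,
$$\varphi(f(y))\ge ck^{-\delta}\quad\text{whenever }|f(y)-f_t(x)|\le1. \tag{4.13}$$

Suppose two critical points are at a distance in $(e^{-k-J-1},e^{-k-J}]$. Let $x,x'$ be their candidates and $t=t(x)$. Evaluating (4.2) at $x'$ gives a unit vector $e$ with $|A_t(x)e|\le Ck^\delta$. So (4.13) applies on the set
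$$|\langle y,e\rangle|\le ck^{-\delta},\qquad|y-\langle y,e\rangle e|\le ck^{-1/2-\delta}.$$
By (4.3),
$$Z_t\ge c\,v(k)^{-d/2}k^{-(d-1)/2-(d+1)\delta}=k^{1/2-\zeta/2-ad/2+o(1)}.$$
This contradicts the assumed bound on $Z_t$.

On $\bigcap_{j\ge k}\Omega_j$, the critical points are therefore $e^{-k-J}$-separated. Choose one candidate $x$ for each. The balls $\{|y|\le ck^{-1/2-\delta}\}$ around these candidates are disjoint. By (4.13), each has $\mu_{t(x)}$-mass at least $k^{-ad/2-\zeta/2+o(1)}$. Their total mass is at most $\sum_{t\in\mathcal T}Z_t$, which proves the lemma. ∎

**Proof of Lemma 4.5.** Let $\mathcal R$ be the set of $x$ where $|f_t|+\Gamma_t+\Gamma_t'\le M$ and all eigenvalues of $A_t$ have modulus at least $\sqrt t/M$. Put $Z_t^*=\mu_t(\mathcal R)$.

The variable $\Gamma_t'(x)$ is independent of $\mathcal F_t$, and $A_t/\sqrt t$ is a uniformly nondegenerate Gaussian matrix under $\mathbb Q/\bar z$. By (4.1) and Lemma 4.1, we can choose $M$ so that $\mathbb E[Z_t-Z_t^*]\le\delta$ for all $t\ge1$.

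Around $x\in\mathcal R$ we have $\nabla F/\rho_t=A_t(x)y+O(M)$ for $|y|\le1$. For large $t$, the map $y\mapsto y-A_t(x)^{-1}\nabla F/\rho_t$ sends the closed unit ball into itself. By Brouwer's theorem, there is a critical point within distance $e^{-t}$ of $x$. Also, (4.2) and (4.3) give $\mu_t(B(x,3e^{-t}))\le C_MV(t)^{-d/2}$. A maximal $3e^{-t}$-separated subset of $\mathcal R$ therefore has at least $c_MV(t)^{d/2}Z_t^*$ points, and they yield distinct critical points. ∎

### 4.5 Proof of Theorem 3.5

Here $d=2$, $a=1$ and $\bar z=2/\kappa_L'(1)$. With $\kappa_0$ the identity, the chain rule gives
$$\frac{\kappa_L''}{\kappa_L'}=\sum_{j=0}^{L-1}\Big(\frac{\kappa''}{\kappa'}\circ\kappa_j\Big)\kappa_j'.$$
Hence, as $r\to0$,
$$\kappa_L''(\cos r)\sim\nu\log(1/r),\qquad\nu=2\varrho\,\kappa_L'(1)\sum_{j=0}^{L-1}\kappa'(1)^j. \tag{4.14}$$
Put $S_t=\log t/(2\sqrt3\,\nu)$. The theorem asserts that $S_n\,\mathbb P(\mathcal C>n)\to\bar z$. We use the following lemma, proved in Appendix B.

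**Lemma 4.8.** *For every integer $k\ge1$, $\mathbb E[Z_t^k]\sim\bar z\,k!\,S_t^{k-1}$ as $t\to\infty$.*

By the method of moments, the law of $Z_t/S_t$ under $\mathbb Q/\bar z$ converges to the law with density $ye^{-y}$. So for every $\eta>0$,
$$S_t\,\mathbb P(Z_t>\eta S_t)\to\bar ze^{-\eta},\qquad\limsup_{t\to\infty}\mathbb E[Z_t;Z_t\le\eta S_t]\le\bar z\eta^2. \tag{4.15}$$

*Lower bound.* By Lemma 4.5, for large $n$ the event $Z_n^*>\eta S_n/2$ implies $\mathcal C>n$. Markov's inequality for $Z_n-Z_n^*$ and (4.15) give
$$\liminf_n S_n\,\mathbb P(\mathcal C>n)\ge\bar ze^{-\eta}-2\delta/\eta.$$
Let $\delta\to0$ and then $\eta\to0$.

*Upper bound.* Now $\bar\omega=1$ and $\gamma=1-\zeta$. Equation (4.5) says that $\log z-1/z-\gamma\log t$ is constant. Start the barrier at $z(s_0)=1/(\zeta\log s_0)$. For large $s_0$ this gives
$$1/\lambda(t)\le s_0^{1+\zeta}\,t^{\zeta-1},\qquad t\ge s_0.$$
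The right side is at most $t^{-3/4}$ for $t\ge k=\lceil s_0^9\rceil$. If $\lambda Z<1$ on $[s_0,\infty)$, then Lemma 4.4 gives, outside an event of probability $C/k$,
$$\mathcal C\le k^{2\zeta}s_0^{1+\zeta}\le s_0^{1+20\zeta}.$$

Apply Lemma 4.3 with $\mathcal E=\{Z_{s_0}\le\eta S_{s_0}\}$ and use (4.15). We obtain
$$\limsup_{s_0\to\infty}S_{s_0}\,\mathbb P\big(\mathcal C>s_0^{1+20\zeta}\big)\le\bar z+C_\zeta\eta.$$
Letting $\eta\to0$ gives $\limsup_nS_n\,\mathbb P(\mathcal C>n)\le(1+20\zeta)\bar z$. Since $\zeta$ is arbitrarily small, the theorem follows. ∎

## References

1. R. J. Adler, J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.
2. J. M. Anderson, L. D. Pitt. Probabilistic behaviour of functions in the Zygmund spaces $\Lambda^*$ and $\lambda^*$. *Proc. London Math. Soc.* 59 (1989).
3. D. Armentano, J.-M. Azaïs, J. R. León. On a general Kac–Rice formula for the measure of a level set. arXiv:2304.07424.
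4. G. Bennett. Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57 (1962).
5. Z. Buczolich. Irregular 1-sets on the graphs of continuous functions. *Acta Math. Hungar.* 121 (2008).
6. D. Cheng, A. Schwartzman. Expected number and height distribution of critical points of smooth isotropic Gaussian random fields. *Bernoulli* 24 (2018).
7. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.
8. S. Di Lillo. Critical points of random neural networks. arXiv:2505.17000.
9. S. Di Lillo, L. Maini, D. Marinucci. Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
10. S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541.
11. S. Di Lillo, D. Marinucci, M. Salvi, S. Vigogna. Fractal and regular geometry of deep neural networks. arXiv:2504.06250.
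12. D. Geman, J. Horowitz. Occupation densities. *Ann. Probab.* 8 (1980).
13. Y. Hakiki, C. Y. Lee, Y. Xiao. Polarity of points for Gaussian random fields in critical dimension. arXiv:2604.08129.
14. B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. *Ann. Appl. Probab.* 33 (2023).
15. R. Klein. A representation theorem on stationary Gaussian processes and some local properties. *Ann. Probab.* 4 (1976).
16. J. C. Lagarias, Z. Maddock. Level sets of the Takagi function: generic level sets. arXiv:1011.3183.
17. R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* 23 (1995).
18. R. M. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
19. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48 (2014).

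## Appendix A. Proof of Proposition 3.3

Put $w_q=q^{-3}v(\log q)$. We first show by induction that the Taylor coefficients of $\kappa_L$ are comparable to $w_q$ for large $q$.

Let $X_i$ be independent with law $(b_q)$, and put $U_n=X_1+\dots+X_n$. Then $\kappa_L=\kappa_{L-1}\circ\kappa$ is the generating function of $U_N$, where $N$ is independent of the $X_i$ and has generating function $\kappa_{L-1}$. The lower bound follows by fixing a value of $N$ and the values of all summands but one.

For the upper bound, consider first $n>q/(2\kappa'(1))$. There $\mathbb P(N=n)\le Cw_q$, and $\sum_n\mathbb P(U_n=q)\le1/\mathbb P(X_1>0)$. These terms contribute $O(w_q)$.

For $1\le n\le q/(2\kappa'(1))$, split according to whether some summand exceeds $q/8$. Bennett's inequality [4] for the truncated sum gives
$$\mathbb P(U_n=q)\le n\max_{j>q/8}b_j+\Big(\frac{Cn\,\mathbb E[X_1^2;X_1\le q]}{q^2}\Big)^4\le Cnw_q+q^{-4+o(1)}.$$
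Since $\mathbb EN<\infty$, the induction is complete.

By the Funk–Hecke and Rodrigues formulas, the degree-$\ell$ eigenvalue of the kernel $\langle x,y\rangle^q$ vanishes unless $q-\ell$ is even and nonnegative. In that case it equals
$$c_d\,\frac{2^{-q}q!}{\big(\frac{q-\ell}2\big)!\ \Gamma\big(\frac{q+\ell+d+1}2\big)}\asymp q^{-(d-1)/2}\,2^{-q}\binom q{(q+\ell)/2}.$$
The binomial probability is at most $Cq^{-1/2}e^{-c\ell^2/q}$, and at least $cq^{-1/2}$ when $q\ge\ell^2$. Summing against the coefficients of $\kappa_L$ gives
$$C_\ell\asymp\ell^{-d-4}v(2\log\ell)\asymp\ell^{-d-4}v(\log\ell).\qquad∎$$

## Appendix B. Proof of Lemma 4.8

**B.1 Ordering the points.** Fix $k\ge2$; constants may depend on $k$. We integrate (4.4) over $(\mathbb S^2)^k$. For $m\ge2$, let $x_{m^*}$ be the point nearest to $x_m$ among $x_1,\dots,x_{m-1}$. Let $r_m=\pi e^{-t_m}$ be their distance, and $e_m$ the direction from $x_{m^*}$ to $x_m$. Put $t_1=0$.

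Call the configuration *ordered* if $t_2\le\dots\le t_k$. Equivalently, each $x_m$ belongs to the closest pair among $x_1,\dots,x_m$. Almost every set of $k$ points thus has exactly $2^{k-1}$ ordered enumerations.

Using parallel transport, define
$$W_m=\frac{G_m-G_{m^*}}{r_m},\qquad\Sigma_m=\operatorname{Cov}(W_m\mid G_1,\dots,G_{m-1}).$$
Then
$$\mathbb E[Z_t^k]=\frac{k!}{2^{k-1}}\,\frac{\bar z}{4\pi}\int_{\text{ordered}}\ \prod_{m=2}^k\frac1{2\pi r_m^2\sqrt{\det\Sigma_m}}\ dx_1\cdots dx_k. \tag{B.1}$$
For each choice of $m^*$, the area element is $dx_m=r_m\sin r_m\,dt_m\,de_m$. The $m$-th factor is always at most $C\rho_t^{-2}$, so the region $t_m>t$ contributes $O(1)$ to the integral over $x_m$.

**B.2 Computations on covariances.** Assume $t_m\le t$. A superscript $u$ denotes the part of a variable coming from $F_t-F_u$ and the vectors $\mathbf n_i$. A superscript $[u,w]$ denotes the part coming from $F_w-F_u$. For $u\le w\le t_m$, Taylor's formula gives
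$$W_m^{[u,w]}=(H_w-H_u)(x_{m^*})\,e_m+O_{L^2}(1). \tag{B.2}$$

Let $j<m$ and $u=t_j$. By (2.1), for $l\le j$,
$$|\operatorname{Cov}(W_m^u,G_l^u)|\le C\sum_\ell\ell^{-2}\big(1-\chi(\ell e^{-u})\big)+\frac{C\rho_t^2}{r_m}\le Ce^{-u}.$$
By Lemma 4.2(b), the covariance of $(G_1^u,\dots,G_j^u)$ is at least $ce^{-2u}I$. So the regression of $W_m^u$ on this vector has bounded variance. Conditioning also on $\mathcal F_u$, we find for $Y=\sum_{j<i\le m}\xi_i\cdot W_i$ that
$$\operatorname{Var}(Y\mid G_1,\dots,G_j)\ge\operatorname{Var}(Y^{t_j})-C\sum_i|\xi_i|^2. \tag{B.3}$$
We draw three consequences.

*(i) A general bound.* By (B.2) and (B.3) with $j=m-1$, we have $\Sigma_m\succeq(c(t_m-t_{m-1})-C)I$. Lemma 4.2(b) with $u=t_m$ gives $\Sigma_m\succeq cI$. Hence
$$\Sigma_m\succeq c\,(1+t_m-t_{m-1})I. \tag{B.4}$$
In particular, each integration over $x_m$ in (B.1) costs at most $C\log t$.

*(ii) Separated scales.* At distance $r$, the increment of $\nabla F$ has uncorrelated longitudinal and transverse components, with respective variances
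$$2\big(\kappa_L'(1)-\kappa_L'(\cos r)\cos r+\kappa_L''(\cos r)\sin^2r\big),\qquad2\big(\kappa_L'(1)-\kappa_L'(\cos r)\big).$$
By (4.14) these are asymptotic to $3\nu r^2\log(1/r)$ and $\nu r^2\log(1/r)$.

Replacing $G_i$ by $\nabla F(x_i)$ changes $W_m$ by $O_{L^2}(1)$. The part of $W_m$ coming from $F_{t_{m-1}}$ has variance $O(1+t_{m-1})$. Together with (B.3), this gives, uniformly as $t_m\to\infty$,
$$\Sigma_m=\nu t_m\operatorname{diag}(3,1)+o(t_m)+O(1+t_{m-1}). \tag{B.5}$$

*(iii) Comparable scales.* Let $m\ge3$, $u=t_{m-2}$ and $w=t_{m-1}$. Suppose $w\ge\max(1,2u)$ and $t_m\le Rw$. For a unit vector $\xi$,
$$\xi^\top\Sigma_m\xi=\operatorname{Var}(\xi\cdot W_m-\xi'\cdot W_{m-1}\mid G_1,\dots,G_{m-2}),$$
where $\xi'$ is the regression coefficient. It satisfies $\xi'^\top\Sigma_{m-1}\xi'\le C(1+t_m)$, so $|\xi'|\le C_R$ by (B.4). Put $H=(H_w-H_u)(x_{m^*})$. By (B.3), (B.2) and independence of the scales,
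$$\xi^\top\Sigma_m\xi\ge\tfrac12\operatorname{Var}\big(\xi^\top He_m\,\big|\,W_{m-1}^{[u,w]}\big)-C_R.$$

The matrix $H$ ranges over a three-dimensional space and has covariance at least $cwI$. Conditioning on a two-dimensional vector changes this covariance by a matrix of rank at most two. So the conditional covariance has an eigenvalue at least $cw$. Let $\Theta$ be a corresponding unit eigenvector. It is a symmetric matrix depending only on $x_1,\dots,x_{m-1}$ and $m^*$.

Take $\xi$ parallel to $\Theta e_m$. Since also $\Sigma_m\succeq cI$, the largest eigenvalue of $\Sigma_m$ is at least $c_Rw|\Theta e_m|^2$. With (B.4),
$$(\det\Sigma_m)^{-1/2}\le C_R\,(1+t_m-w)^{-3/4}\,w^{-1/4}\,|\Theta e_m|^{-1/2}.$$
Since $\int_{\mathbb S^1}|\Theta e|^{-1/2}de\le C$, the region $w\le t_m\le Rw$ contributes $O_R(1)$ to the integral over $x_m$.

**B.3 Integration.** Fix a large $R$. Call an ordered configuration *separated* if
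$$\max(R,Rt_{m-1})\le t_m\le t\qquad\text{for all }m\ge2.$$

For any other configuration, consider the first $m$ at which this fails. The integral over $x_m$ is then $O_R(1)$: by Section B.1 if $t_m>t$, by (B.4) if $m=2$ and $t_2<R$, and by (iii) otherwise. Each of the other $k-2$ integrations costs at most $C\log t$. These configurations therefore contribute $O_R((\log t)^{k-2})$ to (B.1).

On separated configurations, there are $m-1$ choices of $m^*$, and each allows a full circle of directions. By (B.5), integration over the direction turns the $m$-th factor into
$$(1+O(\epsilon_R))\,\frac{m-1}{\sqrt3\,\nu}\,\frac{dt_m}{t_m},$$
where $\epsilon_R\to0$ as $R\to\infty$. The integral of $\prod_{m=2}^kdt_m/t_m$ over the separated region is asymptotic to $(\log t)^{k-1}/(k-1)!$. Hence
$$\mathbb E[Z_t^k]=\big(1+O(\epsilon_R)+o(1)\big)\,\frac{k!}{2^{k-1}}\,\bar z\,\Big(\frac{\log t}{\sqrt3\,\nu}\Big)^{k-1}.$$
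Letting $t\to\infty$ and then $R\to\infty$ proves the lemma. ∎
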